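# Joint Pushing and Caching with Rate-Limited Feedback: The Worst-Case Signalling Rate for Large Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Request feedback tells a base station which content items are no longer worth pushing, but it consumes uplink resources. This paper determines how much feedback Joint Pushing and Caching (JPC) needs in the worst case. We consider $L$ items with independent but otherwise arbitrary request delays, and one user who manages its own buffer and shares randomness with the base station. When the buffer size and the optimal throughput are both large compared with $\log L$, a fraction $\eta$ of the unlimited-feedback throughput can be retained with asymptotically $\frac{\eta}{2-\eta}\log_2\frac{1}{1-\eta}$ feedback bits per item. No smaller rate works for all such systems, even with coded pushing and caching. In the same regime, the unlimited-feedback throughput is asymptotically the value of a linear program and is asymptotically attained without coding. For systems of every size, the optimal uncoded throughputs with statistical and causal Request Delay Information (RDI) satisfy $R_c\le\sqrt{2LR_s}$. This bound is asymptotically tight at every hit ratio.

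## I. Introduction

A Base Station (BS) can relieve peak traffic by pushing content into a user's buffer ahead of demand. If each item is consumed only once, every request makes one item worthless. A BS that does not hear about requests wastes its channel on such items, while a BS that hears about all of them needs a busy uplink. Feedback is therefore a third resource of a pushing system, alongside storage and downlink capacity.

Chen and Poor [1], [2] introduced JPC with noncausal, statistical, and causal RDI. For $L$ identically and uniformly distributed request delays and a buffer of $N\le L$ files, they found that their feedback policy raises the throughput from about $N$ to about $N(1+\ln(L/N))$. They bounded the overhead by the $L\log L$ bits needed to name the requested items. Later work treated multicasting [3], coded multiuser delivery [4], buffer sharing over time [5], and Markov decision formulations [6]. The interplay of caching with feedback of channel states has also been studied [7]. To our knowledge, there is no earlier lower bound on the request feedback that JPC needs, and no sharp bound on its gain for general request delays.

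In this paper, we settle both questions in the worst case over independent request delays. Our main result, Theorem 2, concerns systems whose buffer size and optimal throughput are large compared with $\log L$. The least feedback rate that guarantees a fraction $\eta$ of the unlimited-feedback throughput in all such systems is

$$
\rho(\eta)=\frac{\eta}{2-\eta}\log_2\frac1{1-\eta}\quad\text{bits per item}. \tag{1}
$$

Thus one third of a bit per item secures half of the throughput, and fewer than three bits secure 90%. The rate includes any information carried by the timing of the feedback, and the converse covers arbitrary coding of the files.

Two further results complete the picture. Theorem 1 identifies the unlimited-feedback throughput of large systems and gives a polynomial-time policy that approaches it. Theorem 3 holds for systems of every size. It shows that the worst-case gain of causal over statistical RDI follows a square-root law, which is much larger than the logarithmic gain in the example of [1].

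Our approach is to let the BS track one noisy flag per item and to find the least informative flags that still support a near-optimal schedule. It builds on several known ideas:

- Our linear program is a relaxation in the style of Whittle [8]. Related programs were used for serving impatient customers [9], [10].
- The optimality of uncoded storage for a single user with independent files is known in static caching [11].
- Designing the flags is a nonanticipative rate-distortion problem [12], [13]. We use the splitting of posteriors [14] and a telescoping of entropies familiar from dynamic rational inattention [15].
- The flags are conveyed by the channel simulation of Li and El Gamal [16], which has also been applied sequentially [17].
- Running an adaptive policy on simulated data is a standard way to bound adaptivity gaps [18].

## II. System Model

The BS holds $L\ge2$ files $W_1,\dots,W_L$, which are independent uniform $B$-bit strings. There are $K$ timeslots $k=0,\dots,K-1$, each long enough to push one file. Time $k$ means the beginning of slot $k$. The user's buffer holds $NB$ bits.

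Item $i$ is requested in slot $\tau_i\in\{0,\dots,K-1,\infty\}$, where $\infty$ means never. The $\tau_i$ are independent of each other and of the files. Their laws are induced by a request delay distribution $p_{\mathbf X}$ known to both ends. Following [1], we call this system $(N,K,p_{\mathbf X})$-pushing. Let

$$
q_{i,k}=\Pr\{\tau_i=k\},\qquad s_{i,k}=\Pr\{\tau_i\ge k\},\qquad \mathcal Q_k=\{i:\tau_i=k\}.
$$

Item $i$ is *pending* at time $k$ if $\tau_i\ge k$. We write $W_{\mathcal A}=(W_i)_{i\in\mathcal A}$. Logarithms are binary, and $h$ is the binary entropy function.

A *scheme* may use shared randomness $U$ and private user randomness $U'$, both independent of the files and the requests. The buffer content $Z_0$ is empty, and slot $k$ proceeds as follows.

1. The user sends a possibly empty message $M_k$, determined by $U,U',\mathcal Q_0,\dots,\mathcal Q_{k-1}$.
2. The BS sends a $B$-bit packet $P_k$, determined by the files, $U$, and $M_0,\dots,M_k$.
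3. The user obtains $W_{\mathcal Q_k}$, fetching over an on-demand link whatever it lacks. It then forms $Z_{k+1}$ from $Z_k,P_k,W_{\mathcal Q_k}$, using $U,U',\mathcal Q_0,\dots,\mathcal Q_k$.

The user may thus evict items without telling the BS. The *feedback cost* is the entropy $b=H(M_0,\dots,M_{K-1}\mid U)$, which charges for timing as well as content.

Let $\mathsf H$ and $\mathsf I$ denote entropy and mutual information over the files alone, in units of $B$ bits, with the requests and $U,U'$ held fixed. The *effective throughput* is

$$
R=\sum_k \mathbb E\,\Gamma_k,\qquad \Gamma_k=\mathsf I(W_{\mathcal Q_k};Z_k).
$$

A scheme is *uncoded* if each packet is a file and the buffer stores only whole pushed files. In that case $R$ is the expected number of requests served from the buffer, as in [1]. We compare three quantities.

- $R_s$ is the best throughput of a deterministic uncoded schedule fixed in advance. This is the optimum with statistical RDI in [1].
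- $R_c$ is the best throughput of an uncoded scheme with unlimited feedback.
- $R(b)$ is the supremum of the throughput over all schemes with cost at most $b$.

Clearly $R_s\le R(0)$ and $R_c\le R(\infty)$. A system is *$c$-large* if $\min\{N,R_c\}\ge c\log L$.

Two elementary facts will be used repeatedly. First, given $\tau_i\ge k$, the variables $U,U',\mathcal Q_0,\dots,\mathcal Q_{k-1}$ are independent of $\tau_i$. Second, for a function $Y$ of the files, put $x_i(Y)=\mathsf I(W_i;Y\mid W_1,\dots,W_{i-1})\in[0,1]$. The chain rule and the independence of the files give

$$
\sum_i x_i(Y)=\mathsf H(Y),\qquad \mathsf I(W_{\mathcal A};Y)\le\sum_{i\in\mathcal A}x_i(Y). \tag{2}
$$

## III. $(N,K,p_{\mathbf X})$-pushing with Causal RDI

In this section, we find the throughput against which limited feedback will be measured. Think of $z_{i,k}$ as the probability that item $i$ is cached at time $k$, given that it is pending. Let $R^*$ be the value of the linear program

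$$
\begin{aligned}
\max_z\quad&\sum_{i,k}q_{i,k}z_{i,k}\\
\text{s.t.}\quad&\sum_i s_{i,k}z_{i,k}\le N,\qquad \sum_i s_{i,k}(z_{i,k}-z_{i,k-1})^+\le1\quad(k\ge1),\\
&z_{i,0}=0,\qquad 0\le z_{i,k}\le1 .
\end{aligned}\tag{3}
$$

We set $z_{i,k}=0$ whenever $s_{i,k}=0$.

**Theorem 1.** *Every system satisfies $R(\infty)\le R^*$. For every $\epsilon>0$ there is a $c$ such that, in every $c$-large system, an uncoded policy with causal RDI that is computable in polynomial time achieves throughput at least $(1-\epsilon)R^*$.*

We will decompose $z$ into runs. For $\xi\in[0,1)$, the maximal intervals of $\{k:z_{i,k}>\xi\}$ are the *runs* of item $i$ at height $\xi$. A run $[k,l]$ has *mass* $s_{i,k}\,d\xi$. It contributes $(s_{i,k}-s_{i,l+1})\,d\xi$ to the objective, which is at most its mass. The second constraint in (3) says that the runs starting at any one time have total mass at most one. If runs are deleted or scaled down, the resulting $\tilde z\le z$ has $s_{i,k}(\tilde z_{i,k}-\tilde z_{i,k-1})^+$ at most the remaining mass of item $i$ that starts at $k$.

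### A. Asymptotically Optimal Policy

Fix $0<\delta<1/8$ and put

$$
d=\lceil\delta^{-3}\rceil,\qquad A=\lceil\delta^{-2}\ln L\rceil,\qquad D=Ad.
$$

We first move pushes earlier so that they can be served in blocks of $d$ slots.

**Lemma 1.** *One can compute in polynomial time numbers $z_{i,k}\in[0,1]$ with $z_{i,0}=0$ such that:*

1. *$z_{i,k}\le z_{i,k-1}$ unless $k$ is a multiple of $d$;*
2. *$\sum_i s_{i,t}(z_{i,t+d}-z_{i,t+d-1})^+\le d/(1-\delta)$ for every multiple $t$ of $d$ with $t+d<K$;*
3. *$\sum_i s_{i,k}z_{i,k}\le N+D$ for every $k$;*
4. *$\sum_{i,k}q_{i,k}z_{i,k}\ge(1-\delta)(R^*-D)$.*

*Proof.* Take an optimal solution of (3). Delete all runs that start before time $D$, which loses at most $D-1$. Also delete the runs of each item $i$ that start at a time $k$ with $s_{i,k}<1/L$, which loses at most $1/L$ per item.

For a shift $\sigma\in\{0,\dots,A-1\}$, give a remaining run that starts at $k$ the *advanced start* $k'=d(\lfloor k/d\rfloor-\sigma)$. Then $k'\ge d$ and $0\le k-k'<D$. Call the run *bad* if $s_{i,k'}<(1-\delta)s_{i,k'-d}$. Since $s_{i,k}\ge1/L$, a run is bad for at most $\delta^{-1}\ln L\le\delta A$ shifts. Hence for some $\sigma$ the bad runs carry at most a fraction $\delta$ of the remaining objective. Fix this shift and delete its bad runs. The result $\tilde z$ has objective at least $(1-\delta)(R^*-D)$. Put $\tilde z_{i,K}=0$.

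Now fix an item and drop its index. Let $m_k=s_k\tilde z_k$ and $\lambda_k=q_k/s_k$, with $0/0=0$. Let $p_k$ be the mass of the remaining runs with original start $k$, and $p'_k$ the mass of those with advanced start $k$. Define

$$
g_k=\sum_{l\le k}(p'_l-p_l)\ge0,\qquad \bar m_k=\min\{s_k,\ m_k+g_k\}\ge m_k .
$$

Summed over the items, $p'_k$ is at most $d$ and $g_k$ is at most $D$. We have $m_{k+1}\le(1-\lambda_k)m_k+p_{k+1}$ and $s_{k+1}\le s_k-\lambda_km_k$. Applying these to the two terms in the minimum gives

$$
\bar m_{k+1}\le\bar m_k-\lambda_km_k+p'_{k+1}. \tag{4}
$$

Define a new occupancy by

$$
m'_0=0,\qquad m'_{k+1}=\min\{\bar m_{k+1},\ (1-\lambda_k)m'_k+p'_{k+1}\}.
$$

Let $\Delta_k=\bar m_k-m'_k\ge0$, so that $\Delta_0=0$. By (4),

$$
\Delta_{k+1}\le\big(\Delta_k+\lambda_k(m'_k-m_k)\big)^+ .
$$

Since $m_k\le\bar m_k$, the expression in parentheses is at least $(1-\lambda_k)\Delta_k\ge0$. We may therefore drop the positive part and sum over $k$, obtaining $\sum_k\lambda_km'_k\ge\sum_k\lambda_km_k$.

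Set $z_k=m'_k/s_k$. The last inequality gives property 4, and $m'_k\le m_k+g_k$ gives property 3. The recursion gives $s_k(z_k-z_{k-1})^+\le p'_k$. This yields property 1 and, because no bad run remains, property 2. ∎

We next turn this solution into a policy. To allow for limited feedback later, suppose that at each multiple $t$ of $d$ both ends know a *flag* $F_i(t)\in\{0,1\}$ for each item. Assume the following for some $\eta\in(0,1]$.

- **(F1)** The tuples $(\tau_i,F_i(0),F_i(d),\dots)$ are independent across items.
- **(F2)** $\Pr\{F_i(t)=1\mid\tau_i=k\}=\eta$ whenever $k\ge t$ and $q_{i,k}>0$.
- **(F3)** For each $t$, $\displaystyle\sum_{i:\,s_{i,t}>0}\Big(\Pr\{F_i(t)=1\}-\frac{s_{i,t}}{1-\delta}\Big)^+\le\delta d$.

**Lemma 2.** *If (F1)–(F3) hold and $D\le\delta\min\{N,R^*\}$, an uncoded scheme with no further feedback achieves throughput at least $\eta(1-8\delta)R^*$.*

*Proof.* Take $z$ from Lemma 1 and let $\theta=1-4\delta$. Draw fresh shared variables $\xi_i$, independent and uniform on $[0,1)$. Call item $i$ *scheduled* at time $k$ if $\xi_i<\theta z_{i,k}$.

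The *candidates* of block $[t,t+d)$ are the items with $F_i(t)=1$ that are scheduled at $t+d$ but not at $t+d-1$. If there are at most $d$ candidates, the BS pushes all of them, and the user holds them in $d$ reserved places. Otherwise the BS pushes nothing.

At time $t+d$, the user counts the items that are both pending and scheduled. If there are at most $N-d$, it moves the pending pushed candidates into the other $N-d$ places. All other candidates are discarded. An admitted item stays until it is requested or ceases to be scheduled. The unreserved places hold only pending scheduled items and gain items only at admissions, so they never overflow.

The number of candidates is a sum of independent indicators. By property 2 and (F3), its mean is at most

$$
\frac{\theta d}{(1-\delta)^2}+\delta d\le(1-\delta)d .
$$

The number of pending scheduled items is also such a sum, and its mean is at most $\theta(N+D)\le N-d-\delta N$.

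Condition on $\tau_i=k$ and on a value $\xi_i<\theta z_{i,k}$. By property 1, the scheduled interval containing $k$ starts at $t+d$ for some multiple $t$ of $d$. By (F2), item $i$ is a candidate of that block with probability $\eta$. If it is, the request is served unless there are at least $d$ other candidates or at least $N-d$ other pending scheduled items. These counts are independent of item $i$. By Chebyshev's inequality, the two events have probabilities at most $1/(\delta^2d)\le\delta$ and $1/(\delta^2N)\le\delta$. Hence

$$
R\ge\eta\,\theta(1-2\delta)(1-\delta)(R^*-D)\ge\eta(1-8\delta)R^*. \qquad ∎
$$

### B. Throughput Analysis

*Proof of Theorem 1.* Consider any scheme, and let $x_{i,k}=x_i(Z_k)$. By (2),

$$
e_k=\sum_{i\in\mathcal Q_k}x_{i,k}-\Gamma_k\ge0 .
$$

The number $x'_i=x_i(Z_k,W_{\mathcal Q_k},P_k)$ is at least $\max\{x_{i,k},x_{i,k+1}\}$, and it equals one for $i\in\mathcal Q_k$. Moreover,

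$$
\sum_i(x'_i-x_{i,k})=\mathsf H(W_{\mathcal Q_k},P_k\mid Z_k)\le|\mathcal Q_k|-\Gamma_k+1 .
$$

The terms with $i\in\mathcal Q_k$ sum to $|\mathcal Q_k|-\Gamma_k-e_k$. Therefore

$$
\sum_{i\notin\mathcal Q_k}(x_{i,k+1}-x_{i,k})^+\le1+e_k. \tag{5}
$$

Let $z_{i,k}=\mathbb E[x_{i,k}\mid\tau_i\ge k]$. Since $x_{i,k}$ is determined before slot $k$, conditioning instead on $\tau_i=k$ or on $\tau_i\ge k+1$ gives the same value. It follows that

$$
R=\sum_{i,k}q_{i,k}z_{i,k}-\sum_k\mathbb Ee_k .
$$

By (2), $z$ meets the buffer constraint of (3). By (5) and Jensen's inequality, the runs starting at $k+1$ have total mass at most $1+\mathbb Ee_k$. Scale these runs by $1/(1+\mathbb Ee_k)$. This makes $z$ feasible and lowers the objective by at most $\sum_k\mathbb Ee_k$. Hence $R\le R^*$.

For achievability, causal RDI provides the flags $F_i(t)=\mathbb 1\{\tau_i\ge t\}$, which satisfy (F1)–(F3) with $\eta=1$. Choose $\delta<\min\{\epsilon,1\}/8$. Since $D=O_\delta(\log L)$ and $R^*\ge R_c$, Lemma 2 applies to every $c$-large system once $c$ is large enough. ∎

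## IV. $(N,K,p_{\mathbf X})$-pushing with Rate-Limited RDI

We now establish the rate (1).

**Theorem 2.** *Let $0<\eta<1$ and $\epsilon>0$.*

*(a) There is a $c=c(\eta,\epsilon)$ such that every $c$-large system has an uncoded scheme with throughput at least $\eta R(\infty)$ and feedback cost at most $(\rho(\eta)+\epsilon)L$. Its feedback consists of prefix-free messages sent in predetermined slots, and their expected total length obeys the same bound.*

*(b) For every $c$, there is a $c$-large system in which every scheme, coded or not, with throughput at least $\eta R_c$ has feedback cost at least $(\rho(\eta)-\epsilon)L$.*

Both parts use a *grid* $\mathbf v$ of survival probabilities

$$
\eta=v_0>v_1>\dots>v_J>v_{J+1}=0,\qquad J\ge1,
$$

whose *mesh* is $\max_j(v_j-v_{j+1})$. For $0\le j\le J$, put

$$
\beta_j=\frac{v_{j+1}}{v_j},\qquad \ell_j=\frac{(1-\eta)v_j}{1-v_j},\qquad \Phi_j(p)=h(\beta_jp)-h(p).
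$$

Note that $\ell_0=\eta$, that $0<\ell_j<\eta$ for $j\ge1$, and that

$$
v_j\eta+(1-v_j)\ell_j=v_j. \tag{6}
$$

Define

$$
\rho_{\mathbf v}=h(\eta)+\sum_{j=0}^J\big[v_j\Phi_j(\eta)+(1-v_j)\Phi_j(\ell_j)\big].
$$

**Lemma 3.** *Along any sequence of grids whose mesh tends to zero, $\rho_{\mathbf v}\to\rho(\eta)$.*

*Proof.* Let $f(p)=-h'(p)=\log\frac p{1-p}$. Then $\Phi_j(p)=\frac p{v_j}\int_{v_{j+1}}^{v_j}f(pu/v_j)\,du$. Writing $\bar u=v_j$ for $u\in(v_{j+1},v_j]$, we obtain

$$
\rho_{\mathbf v}=h(\eta)+\int_0^\eta\Big[\eta f\Big(\frac{\eta u}{\bar u}\Big)+(1-\eta)f\Big(\frac{(1-\eta)u}{1-\bar u}\Big)\Big]du .
$$

Both arguments of $f$ lie in $[(1-\eta)u,\eta]$, so dominated convergence applies. The limit is

$$
h(\eta)+\eta^2f(\eta)+(1-\eta)\int_0^\eta\log\frac{(1-\eta)u}{1-(2-\eta)u}\,du .
$$

Using $1-(2-\eta)\eta=(1-\eta)^2$, the integral equals

$$
\eta\log\eta+\Big(\eta+\frac{2(1-\eta)^2}{2-\eta}\Big)\log(1-\eta).
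$$

In the limit, the terms in $\log\eta$ cancel. The coefficient of $\log(1-\eta)$ is

$$
-\eta^2-(1-\eta)^2+\frac{2(1-\eta)^3}{2-\eta}=-\frac\eta{2-\eta}. \qquad ∎
$$

### A. Optimal Policy

To treat all request delay distributions at once, we attach a *quantile* $V_i$ to each item. Given $\tau_i=k$, it is uniform on $(s_{i,k+1},s_{i,k}]$. Given $\tau_i=\infty$, it is uniform on $(0,s_{i,K}]$. The $V_i$ are independent and uniform on $(0,1]$, and $\tau_i\ge k$ holds exactly when $V_i\le s_{i,k}$. The user draws $V_i$ privately when the request occurs. At time $t$, it therefore knows $\mathbb 1\{V_i\le v\}$ for every $v\ge s_{i,t}$.

The next lemma constructs the flags of one item. A flag may return from 0 to 1, so the BS may write an item off and later reinstate it.

**Lemma 4.** *Let $V$ be uniform on $(0,1]$ and $Y_j=\mathbb 1\{V\le v_j\}$. There are binary variables $F_0,\dots,F_J$, with $F_0$ independent of $V$ and each later $F_j$ generated from $(F_{j-1},Y_j)$ and fresh randomness, such that*

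$$
\Pr\{F_j=1\}=v_j,\qquad \Pr\{F_j=1\mid V=u\}=\eta\ \ \text{for }u\le v_j,\qquad I(V;F_0,\dots,F_J)=\rho_{\mathbf v}.
$$

*Proof.* Let $F_0$ be Bernoulli$(\eta)$, and write $\pi_j=\Pr\{Y_j=1\mid F_0,\dots,F_j\}$. We maintain the invariant that $\pi_j=\eta$ if $F_j=1$ and $\pi_j=\ell_j$ if $F_j=0$. It holds for $j=0$.

Given $Y_{j-1}=1$, the flags $F_0,\dots,F_{j-1}$ are independent of $V$. Hence

$$
r=\Pr\{Y_j=1\mid F_0,\dots,F_{j-1}\}=\beta_{j-1}\pi_{j-1},
$$

which depends only on $F_{j-1}$. Since

$$
\beta_{j-1}\ell_{j-1}=\frac{(1-\eta)v_j}{1-v_{j-1}}\ge\ell_j,
$$

we can write $r=\alpha\eta+(1-\alpha)\ell_j$ with $\alpha\in[0,1]$. Set $F_j=1$ with probability $\alpha\eta/r$ if $Y_j=1$, and with probability $\alpha(1-\eta)/(1-r)$ if $Y_j=0$. Bayes' rule restores the invariant.

Since $\mathbb E\pi_j=v_j$, (6) gives $\Pr\{F_j=1\}=v_j$. Thus $\Pr\{F_j=1\mid Y_j=1\}=\eta$, and given $Y_j=1$ the flag is independent of $V$. Finally, $F_j$ depends on $V$ only through $Y_j$ once the earlier flags are given. The chain rule yields

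$$
I(V;F_0,\dots,F_J)=\sum_{j=1}^J\mathbb E\big[h(\beta_{j-1}\pi_{j-1})-h(\pi_j)\big]=h(\eta)+\sum_{j=0}^J\mathbb E\,\Phi_j(\pi_j)=\rho_{\mathbf v}. \qquad ∎
$$

To convey the flags, we use the following result [16, Theorem 1 and Section III, in conditional form].

**Channel simulation.** *Let $X,Y,S$ be finite random variables and $I=I(X;Y\mid S)$. Suppose that a sender knows $(X,S)$, a receiver knows $S$, and they share fresh randomness. Then one prefix-free message of expected length at most $I+\log(I+1)+5$ lets both ends obtain a common $Y$ with exactly the prescribed conditional law given $(X,S)$.*

Different items reach their grid points at different times. We must therefore collect updates into few messages without letting the flags fall far behind.

*Proof of Theorem 2(a).* Use the grid $v_j=\eta(1-\delta)^j$ for $j\le J$. Choose $J\ge1$ so that $v_J$ is smaller than $\delta$ and than every positive $s_{i,k}$. The mesh is at most $\delta$. Apply Lemma 4 independently to each item, obtaining flags $F_{i,j}$. The initial flags $F_{i,0}$ are drawn from the shared randomness.

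Each item has an index $j_i$, initially zero. At a multiple $t$ of $d$, call item $i$ *stale* if $j_i<J$ and $v_{j_i+1}\ge s_{i,t}$. A *poll* takes place if

$$
\sum_{i\text{ stale}}v_{j_i}>\delta d .
$$

In a poll, each stale index is raised to the largest $j\le J$ with $v_j\ge s_{i,t}$. All the corresponding new flags are generated by one channel simulation, whose inputs the user knows at time $t$. Whether or not a poll takes place, we then set $F_i(t)=F_{i,j_i}$.

The indices and polling times are deterministic, and the simulations are exact, so (F1) holds. At all times either $j_i=0$ or $v_{j_i}\ge s_{i,t}$, so Lemma 4 gives (F2). If an item with $s_{i,t}>0$ is not stale, then $j_i<J$ and $v_{j_i}<s_{i,t}/(1-\delta)$. After the polling step, the stale items have total flag probability at most $\delta d$. This proves (F3). For sufficiently large $c$, Lemma 2 and Theorem 1 give throughput at least $\eta(1-8\delta)R(\infty)$.

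Each poll uses up pairs $(i,j)$ whose weights $v_j$ sum to more than $\delta d$. All pairs together weigh at most $L/\delta$. The number $n$ of polls therefore satisfies $n\le L/(\delta^2d)\le\delta L$.

Let $I_r$ be the information in poll $r$, conditioned on all flags known before it. The inputs of each poll are functions of $(V_1,\dots,V_L)$, so the chain rule and Lemma 4 give $\sum_rI_r\le L\rho_{\mathbf v}$. By concavity of the logarithm, and since $n\log(1+a/n)$ increases in $n$, the expected total length is at most

$$
L\Big[\rho_{\mathbf v}+\delta\log\Big(1+\frac{\rho_{\mathbf v}}\delta\Big)+5\delta\Big].
$$

This also bounds the feedback cost. By Lemma 3, the bracket tends to $\rho(\eta)$ as $\delta\to0$, uniformly over systems. To finish, apply the construction with an $\eta'$ slightly above $\eta$, and choose $\delta$ so small that $\eta'(1-8\delta)\ge\eta$ and the bracket is at most $\rho(\eta)+\epsilon$. ∎

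### B. Throughput Analysis

For the converse, we construct systems in which the BS must repeatedly identify the pending items.

Take $1=v_{-1}>v_0>\dots>v_J>0$ and numbers $\lambda_j\in[0,1)$ such that

$$
u_j=\frac{\lambda_jv_j}{1-\lambda_j}\le v_{j-1}-v_j .
$$

A *staged system* has $L=GN$ items, divided into $G$ groups of $N$, and stages $j=0,\dots,J$. Stage $j$ begins with one *opening slot*. Then, for each group in turn, it has $\lceil v_jN\rceil$ slots without requests followed by one *test slot*.

Each item is requested in the opening slot of stage $j$ with probability $v_{j-1}-v_j-u_j$, in its group's test slot of stage $j$ with probability $u_j$, and never with probability $v_J$. Thus an item that is pending at its test slot is requested there with probability $\lambda_j$. An item is pending at the end of stage $j$ with probability $v_j$.

Fix a scheme for this system. Let $Y_{i,j}$ indicate that item $i$ is pending at the end of stage $j$. Let $\mathcal G_j$ be generated by $U$ and the messages of stages $0,\dots,j$, and let $\mathbf P_j$ collect the packets of stage $j$. Define

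$$
\pi_{i,j}=\mathbb E[Y_{i,j}\mid\mathcal G_j],\qquad a_{i,j}=x_i(\mathbf P_j),\qquad
\bar a_j=\frac1L\sum_i\mathbb Ea_{i,j},\qquad \bar c_j=\frac1L\sum_i\mathbb E[a_{i,j}\pi_{i,j}].
$$

Each $a_{i,j}\in[0,1]$ is $\mathcal G_j$-measurable.

**Lemma 5.** *In a staged system, $\bar a_j\le v_j+3/N$, and*

$$
\frac{R_c}L\ge\sum_j\lambda_j\big(v_j-N^{-1/2}\big),\qquad
\frac RL\le\sum_j\lambda_j(\bar c_j+2u_j)+\frac{2(J+1)}G. \tag{7}
$$

*Proof.* Stage $j$ has at most $Lv_j+3G$ slots, so (2) gives the bound on $\bar a_j$.

With unlimited feedback, the BS can use the quiet slots before each test to push up to $\lceil v_jN\rceil$ pending members of that group. The number of pending members is binomial, with mean at least $v_jN$ and variance at most $N$. On average, at least $v_jN-\sqrt N$ of them are pushed, and each is requested with probability $\lambda_j$. This proves the bound on $R_c$.

For the bound on $R$, fix a stage $j$. Its opening slot contributes at most $N$. Let $\mathcal A_g$ be the members of group $g$ that are pending at their test slot, and let $Z^g$ be the buffer at that time. Given the past, each member of $\mathcal A_g$ is requested with probability $\lambda_j$. Applying the chain rule as in (2) to the files in $\mathcal A_g$, the conditional expected contribution of this slot is at most $\lambda_j\mathsf I(W_{\mathcal A_g};Z^g)$.

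Let $\mathcal Q$ be the set of items requested in the test slots of the stage, and let $Z$ be the buffer just after the opening slot. Every $Z^g$ is a function of $\Xi=(Z,\mathbf P_j,W_{\mathcal Q})$. The sets $\mathcal A_g$ are disjoint, with union $\mathcal A=\{i:Y_{i,j}=1\}\cup\mathcal Q$. Independence of the files and (2) give

$$
\sum_g\mathsf I(W_{\mathcal A_g};Z^g)\le\mathsf I(W_{\mathcal A};\Xi)\le\mathsf I(W_{\mathcal A};\mathbf P_j)+N+|\mathcal Q|\le\sum_ia_{i,j}Y_{i,j}+N+2|\mathcal Q| .
$$

Take expectations, using $\mathbb E[a_{i,j}Y_{i,j}]=\mathbb E[a_{i,j}\pi_{i,j}]$ and $\mathbb E|\mathcal Q|=u_jL$, and sum over the stages. ∎

*Proof of Theorem 2(b).* Fix a grid $\mathbf v$ and consider a staged system on it. The $\lambda_j$ will be chosen below. Write $M$ for the whole transcript. By independence of the requests,

$$
b\ge I(\tau_1,\dots,\tau_L;M\mid U)\ge\sum_iI(\tau_i;M\mid U).
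$$

Given $Y_{i,j-1}=1$, the request time $\tau_i$ is independent of $\mathcal G_{j-1}$. Thus $\mathbb E[Y_{i,j}\mid\mathcal G_{j-1}]=\beta_{j-1}\pi_{i,j-1}$ for $j\ge1$, while $\mathbb E[Y_{i,0}\mid U]=\eta$. Expand $I(\tau_i;M\mid U)$ over the stages, and replace $\tau_i$ by its function $Y_{i,j}$ in the term for stage $j$. This gives

$$
\begin{aligned}
I(\tau_i;M\mid U)&\ge h(\eta)-\mathbb Eh(\pi_{i,0})+\sum_{j=1}^J\mathbb E\big[h(\beta_{j-1}\pi_{i,j-1})-h(\pi_{i,j})\big]\\
&=h(\eta)+\sum_{j=0}^J\mathbb E\,\Phi_j(\pi_{i,j}).
\end{aligned}\tag{8}
$$

Each $\Phi_j$ is strictly convex, because

$$
\Phi_j''(p)=\frac{(1-\beta_j)\log e}{p(1-p)(1-\beta_jp)}>0 .
$$

Let $T_j$ be its tangent at $\ell_j$, and write its tangent at $\eta$ as $T_j(p)+w_jp-\mu_j$. Then $w_0=\mu_0=0$, and $w_j>0$ for $j\ge1$. Comparing the two tangents at $\ell_j$ shows that $\mu_j\ge w_j\ell_j\ge0$. Taking a convex combination of the tangents gives, for all $a,p\in[0,1]$,

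$$
\Phi_j(p)\ge T_j(p)+a(w_jp-\mu_j). \tag{9}
$$

Equality holds at $(a,p)=(1,\eta)$ and at $(0,\ell_j)$. Together with (6), this shows that

$$
v_j\Phi_j(\eta)+(1-v_j)\Phi_j(\ell_j)=T_j(v_j)+w_j\eta v_j-\mu_jv_j .
$$

Substitute $(a_{i,j},\pi_{i,j})$ into (9), use $\mathbb E\pi_{i,j}=v_j$, and average (8) over the items. We obtain

$$
\frac bL\ge\rho_{\mathbf v}+\sum_jw_j(\bar c_j-\eta v_j)-\sum_j\mu_j(\bar a_j-v_j). \tag{10}
$$

Now choose $\lambda_j=\gamma w_j$, with $\gamma>0$ small enough for the staged system to be defined. This choice makes the throughput weight the stages exactly as (10) does. If $R\ge\eta R_c$, then (7), (10), and $\bar a_j\le v_j+3/N$ yield

$$
\frac bL\ge\rho_{\mathbf v}-2\sum_jw_ju_j-\frac{2(J+1)}{\gamma G}-\sum_j\Big(\frac{w_j}{\sqrt N}+\frac{3\mu_j}N\Big).
$$

First choose the grid so that $\rho_{\mathbf v}\ge\rho(\eta)-\epsilon/4$. Since $u_j\to0$ as $\gamma\to0$, we may next choose $\gamma$, then $G$, and finally $N$, so that each of the three subtracted terms is at most $\epsilon/4$. As $N\to\infty$ with the other parameters fixed, both $N$ and $R_c$ grow linearly in $L$. The system is therefore $c$-large for sufficiently large $N$. ∎

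## V. $(N,K,p_{\mathbf X})$-pushing with Statistical or Quantized RDI

In this section, we drop the assumption that the system is large.

**Theorem 3.**

*(a) Every system satisfies $R_s\ge R_c^2/(2L)$.*

*(b) For every $y\in(0,1]$ and $\epsilon>0$, some system has $R_c\ge(y-\epsilon)L$ and $R(0)\le(y^2/2+\epsilon)L$. Thus (a) is asymptotically tight even against coded schemes.*

*(c) For every system and every $\eta\in(0,1)$, an uncoded scheme achieves throughput at least $\eta R_c$ with feedback cost at most $L\,\eta h(\eta)/(1-\eta)$. This is less than $(\rho(\eta)+2)L$.*

### A. Surrogate Policy

Take an optimal uncoded policy with unlimited feedback. It solves a finite Markov decision problem, so it may be taken deterministic. Let $z_{i,k}$ be the probability that it caches item $i$ at time $k$, given $\tau_i\ge k$. Define $\zeta_i(u)=z_{i,k}$ for $u\in(s_{i,k+1},s_{i,k}]$, and $\zeta_i(u)=0$ for $u\le s_{i,K}$. Then $R_c=\sum_i\int_0^1\zeta_i(u)\,du$.

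Let $\tilde V_i$ be uniform *surrogate* quantiles such that the pairs $(V_i,\tilde V_i)$ are independent across items. Suppose that both ends run the optimal policy on the surrogate request times $\tilde\tau_i$ that these quantiles define.

Condition on the pair of item $i$, and suppose that $\tau_i=k$ and $\tilde V_i\le V_i$. Then $\tilde\tau_i\ge k$, and the other surrogate requests still have their correct joint law. Item $i$ is therefore cached at time $k$ with probability $z_{i,k}$. The true throughput satisfies

$$
R\ge\sum_i\int_0^1\zeta_i(u)\Pr\{\tilde V_i\le u\mid V_i=u\}\,du. \tag{11}
$$

### B. Throughput Analysis

*Proof of Theorem 3(a).* Draw the surrogates independently of the true requests. Since $0\le\zeta_i\le1$, we have $\int u\,\zeta_i(u)\,du\ge\frac12(\int\zeta_i)^2$. By (11) and the Cauchy–Schwarz inequality,

$$
R\ge\frac12\sum_i\Big(\int\zeta_i\Big)^2\ge\frac{R_c^2}{2L}.
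$$

Some realization of the surrogates does at least this well, and it defines a deterministic schedule. ∎

*Proof of Theorem 3(b).* Take the staged system with $v_j=y(1-\delta)^{j+1}$ and $\lambda_j=\delta$ for $0\le j\le J$. At zero cost, the transcript is a function of $U$. Hence $\pi_{i,j}=v_j$ and $\bar c_j=v_j\bar a_j$. Let $N,G\to\infty$ in Lemma 5. Since $\sum_ju_j\le1$,

$$
\liminf\frac{R_c}L\ge y(1-\delta)\big(1-(1-\delta)^{J+1}\big),\qquad
\limsup\frac{R(0)}L\le\delta\sum_jv_j^2+2\delta\le\frac{y^2}2+2\delta .
$$

Choose $\delta$ small and then $J$ large. ∎

*Proof of Theorem 3(c).* Using shared randomness, *track* each item independently with probability $\eta$. For an untracked item, let $\tilde V_i$ be uniform on $(\eta,1]$. For a tracked item with $V_i\in(\eta^j,\eta^{j-1}]$, let $\tilde V_i$ be uniform on $(\eta^{j+1},\eta^j]$. Positions within these intervals also come from the shared randomness. Then $\tilde V_i$ is uniform on $(0,1]$, and $\tilde V_i\le V_i$ for every tracked item. By (11), $R\ge\eta R_c$.

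For a tracked item, the user reports $(i,j)$ at the first time $k$, if any, at which $s_{i,k}\le\eta^j$. The item has been requested by then, because $V_i>\eta^j$. The report arrives in time, because a surrogate request before time $k$ implies $s_{i,k}<\tilde V_i\le\eta^j$.

Given $U$, the transcript, including its timing, is determined by the indices $j$ of the tracked items. Each index is geometric with entropy $h(\eta)/(1-\eta)$, which gives the stated cost. Finally,

$$
\frac{\eta h(\eta)}{1-\eta}-\rho(\eta)\le\log e+(1-\eta)\log\frac1{1-\eta}\le\Big(1+\frac1e\Big)\log e<2. \qquad ∎
$$

## VI. Numerical Results

The table evaluates the rates of Theorems 2 and 3(c) in bits per item. The entries are computed from the formulas and involve no simulation.

| Retained fraction $\eta$ | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| Exact worst-case rate for large systems | 0.059 | 0.333 | 1.20 | 2.72 | 6.51 |
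| Sufficient entropy for every system | 0.270 | 1.00 | 2.43 | 4.22 | 8.00 |

For small $\eta$, we have $\rho(\eta)\sim\frac12\eta^2\log e$. The guaranteed fraction thus initially grows as the square root of the feedback rate. Near $\eta=1$, each additional bit per item roughly halves the throughput loss. For comparison, naming one requested item in a library of $2^{20}$ items takes 20 bits, before its timing is counted.

## VII. Conclusion

In this paper, we have determined the worst-case signalling cost of single-user $(N,K,p_{\mathbf X})$-pushing with independent request delays and shared randomness. When the buffer size and the throughput are large compared with $\log L$, retaining a fraction $\eta$ of the unlimited-feedback throughput takes $\frac\eta{2-\eta}\log\frac1{1-\eta}$ bits per item in the worst case, and coding the files does not reduce this rate. For systems of every size, two more bits of entropy per item suffice to retain that fraction of the uncoded optimum, and the gain of causal over statistical RDI obeys the sharp bound $R_c\le\sqrt{2LR_s}$.

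The rate is a worst case. The systems that force it have small hit ratios, and a particular system may need less feedback. We have not determined the exact rate for small buffers, and we do not claim that the channel simulation in Theorem 2 is computationally efficient.
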